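# Minimax Optimal Reinforcement Learning with the Bucket Brigade

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of reinforcement learning with $M$ overlapping condition–action rules. Over $K$ episodes of at most $H$ steps, with values in $[0,1]$, it is
$$\tilde\Theta\Big(\min\big\{K,\ (MH)^{1/3}K^{2/3},\ M\sqrt K\big\}\Big).$$
The upper bounds hold in every environment, Markov or not. They compare the agent with the best valuation of the rules that satisfies a Bellman inequality in hindsight. The lower bound holds in MDPs whose optimal action-value function the rules represent exactly.

For $K\le M^4/H^2$, the rate is attained by Holland's bucket brigade with a constant subsidy. This algorithm is greedy Q-learning with optimistic initial values and a constant step size. If each rule belongs to a single time step, the same guarantee holds with no subsidy or bonus at all. For larger $K$, a market over valuations removes the polynomial dependence on $H$, at exponential computational cost. We also show that a version of Baum's Hayek machine combines untrusted critics at the optimal rate, independently of $H$. All upper bounds rest on quasi-optimism.

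## 1 Introduction

Minimax optimal reinforcement learning (RL) can be achieved by a very simple algorithm. The EQO algorithm of Lee and Oh (2025) adds a bonus $c/N$ to an empirical tabular model, where $N$ is a visit count. Its estimates may fall slightly below the optimal values, a property called *quasi-optimism*. Lee and Oh suggest that this idea should extend to model-free learning and function approximation.

A bonus that depends only on the count has a further consequence. With a constant step size $\beta$, the effective count is always about $1/\beta$, so the bonus becomes a constant. In a fixed-horizon problem, a constant bonus merely shifts the values at each time step. One should therefore be able to delete it.

What remains is greedy Q-learning from optimistic initial values. With overlapping rules in place of table entries, this is the single-winner form of the *bucket brigade* (Holland, 1985). Rules bid for control. The highest bidder acts, pays its predecessor, and collects the reward and the next bid. This raises a question: *Can an algorithm with no exploration bonus be minimax optimal, and if so, for which problem?*

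We show that it can, and that the problem is Holland's own. The agent receives many overlapping rules, most of which may be misleading, and acts in an environment that need not be Markov. Our contributions are as follows.

- **A regret bound for the bucket brigade.** Its regret is $\tilde O((MH)^{1/3}K^{2/3})$ in every environment (Theorem 1). It stores one number per rule and changes one number per step.
- **The minimax rate in all three parameters.** A second algorithm has regret $\tilde O(M\sqrt K)$ (Theorem 2), and the better of the two bounds cannot be improved (Theorem 3). In particular, the exponent $2/3$ and the factor $H^{1/3}$ are intrinsic.
- **A model-free counterpart of EQO.** When every rule is accurate, a $c/N$ subsidy gives regret $\tilde O(\sqrt{HMK})$ (Theorem 4). This improves the bound of Dong et al. (2019) for aggregated states by a factor $\sqrt H$.
- **Optimal combination of critics.** When bids are supplied rather than learned, a $c/N$ bankruptcy test gives regret $\tilde O(\sqrt{(m+1)K})$, where $m$ counts only the faulty critics (Theorem 5).

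**Table 1.** Regret with values scaled to $[0,1]$, omitting logarithms. $S$ and $A$ count states and actions. $M$ counts table entries, cells or rules over all time steps.

| Paper | Representation | Dynamics | Regret | Polynomial time |
|---|---|---|---|---|
| Lee and Oh (2025) | table | time-homogeneous MDP | $\sqrt{SAK}+S^2A$ | yes |
| Dong et al. (2019) | accurate cells | any MDP | $H\sqrt{MK}$ | yes |
| Tian et al. (2021) | table | unobserved opponent | $(MH^2)^{1/3}K^{2/3}$ | yes |
| Appel and Kosoy (2025) | table | robust MDP | $H\sqrt{S^3AK}$ | no |
| **Theorem 4** | accurate rules | any MDP | $\sqrt{HMK}$ | yes |
| **Theorem 1** | any rules | arbitrary | $(MH)^{1/3}K^{2/3}$ | yes |
| **Theorem 2** | any rules | arbitrary | $M\sqrt K$ | no |

### 1.1 Related Work

**Market-based RL.** Dorigo and Bersini (1994) related the bucket brigade to Q-learning. Overgeneral rules, which match situations of very different value, are a known difficulty and motivated accuracy-based classifier systems (Wilson, 1995). Baum (1999) built the Hayek machine around conservation of money and bankruptcy. Chang et al. (2020) designed auctions for which an optimal policy is an equilibrium. Oesterheld et al. (2023) analyze an auction among hypotheses for one-step decisions. Our accounting arguments follow this tradition. We know of no earlier regret bound for the bucket brigade or the Hayek machine in stochastic sequential problems.

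**Optimistic initial values.** Even-Dar and Mansour (2001) prove convergence of greedy Q-learning to a near-optimal policy from very large initial values. Szita and Lőrincz (2008) obtain polynomial bounds by initializing a model optimistically. The model-free guarantees of Strehl et al. (2006) and Jin et al. (2018) use explicit bonuses.

**Guarantees without assumptions on the dynamics.** Realizability by a linear class does not suffice for efficient RL (Weisz et al., 2021). Dong et al. (2019) show that it suffices for disjoint cells on each of which $Q^*$ is nearly constant. Tabular problems with an adversary are studied by Tian et al. (2021), Appel and Kosoy (2025), and Liu et al. (2026a,b). Liu et al. (2026a) introduce a hindsight benchmark analogous to ours, and Liu et al. (2026b) attain $\sqrt K$ regret against it. The results for Markov games cover randomized comparators in simultaneous-move games, which ours do not. None of these works treats overlapping rules.

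**Techniques.** Our quadratic correction of values is adapted from Lee and Oh (2025). Theorem 4 uses the step sizes of Jin et al. (2018). Algorithm 2 draws on auction algorithms (Bertsekas, 1988), the balanced points of Chen et al. (2024), the betting markets of Appel and Kosoy (2025), and the feel-good term of Zhang (2022). Each round of our lower bound uses the change of measure of Auer et al. (2002).

## 2 Preliminaries

### 2.1 Problem Setting

There are $K$ episodes, each of at most $H$ steps. The environment chooses the initial observation $s_1^k$ of episode $k$ as a function of the past. At each step the agent sees an observation $s$ and takes an action $a$. It then receives a reward $R\in[0,1]$ and a next observation $s'$, which is $\bot$ when the episode ends. Observations include the step index. The law of $(R,s')$ may depend arbitrarily on the whole history.

A *rule* is a known set $C_j$ of observation–action pairs, for $j\in[M]$. It *matches* $s$ if $(s,a)\in C_j$ for some $a$. We require that every nonterminal observation is matched, which one default rule ensures. Rules are *layered* if each matches observations at only one step index. A vector $v\in[0,\infty)^M$ defines
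$$V_v(s)=\max\{v_j: j\text{ matches }s\},\qquad V_v(\bot)=0.$$

Let $G^k$ be the total reward of episode $k$. The regret against a function $V$ is
$$\mathrm{Regret}(K;V)=\sum_{k=1}^K\big(V(s_1^k)-G^k\big).$$
In an MDP with $V=V^*$, its expectation is the usual expected regret. Following Lee and Oh (2025), we bound the benchmark values by $1$ and do not require $G^k\le1$. Multiplying our bounds by $H$ converts them to their scale.

### 2.2 Notations

We write $[n]=\{1,\dots,n\}$ and number all steps consecutively by $t$. The operator $\mathbb E_t$ integrates over $(R,s')$ under its conditional law given everything up to the action $a_t$, including the agent's randomness so far. All other quantities are held fixed. The notations $\tilde O$ and $\tilde\Theta$ hide logarithms of $M,H,K$ and $1/\delta$.

For $\lambda\in(0,1/3]$, the *shading function* on $[0,1]$ is
$$\psi(x)=(1-3\lambda)x+\lambda x^2.$$
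It is increasing and $1$-Lipschitz, with $\psi(0)=0$ and $x-3\lambda\le\psi(x)\le x$.

## 3 Algorithms

**Algorithm 1: Bucket brigade.** *Input:* step size $\beta$, subsidy $\sigma\ge0$.

Set $b_j=1$ for all $j$. At every step:

1. Among the rules matching $s$, choose a winner $j$ with the largest bid $b_j$.
2. Take an action $a$ with $(s,a)\in C_j$, and observe $R$ and $s'$.
3. Set $b_j\gets b_j+\beta\,\big(R+\sigma+V_b(s')-b_j\big)$.

In Holland's terms, rule $j$ has strength $b_j/\beta$ and bids a fraction $\beta$ of it.

Our second algorithm keeps a wealth for every vector in $\Gamma=\{0,\gamma,2\gamma,\dots,1\}^M$, where $\gamma=1/(HK)$. Given bids $b\in\Gamma$, define the *excess* of $v\in\Gamma$ and the *backers* of rule $j$ by
$$u(v)=\max\big\{0,\ \max_i(v_i-b_i)\big\},\qquad \Gamma_j=\{v\in\Gamma: v_j-b_j=u(v)\}.$$

**Algorithm 2: Exchange.** *Input:* $\alpha_0\in(0,1]$.

Set $\eta=\alpha_0/(96M)$ and $w(v)=1$ for all $v\in\Gamma$. In each episode, after observing $s_1$:

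1. Let $\mu$ be $w$ normalized to a distribution. Draw $\xi$ uniformly from $[0,1]$. Set $\alpha=\max\{\xi,\alpha_0\}$, $\kappa=\alpha/(2M)$ and $\lambda=\alpha_0/(3\alpha)$.
2. Start from $b=(1,\dots,1)$. While some $j$ has $\mu(\Gamma_j)<\kappa$, lower one such $b_j$ by $\gamma$. Keep the final bids for the whole episode.
3. Set $x(v)=1$ for all $v$. At each step, choose the winner $j$ and the action as in Algorithm 1. Let $\nu=\sum_{v\in\Gamma_j}\mu(v)x(v)$.
   - If $\nu<\kappa/4$, *halt trading* for the rest of the episode.
   - If trading has not halted, multiply $x(v)$ by $1+\eta D/\nu$ for all $v\in\Gamma_j$, where $D=R+\gamma+\psi(V_b(s'))-\psi(b_j)$.
4. At the end of the episode, set $w(v)\gets w(v)\sqrt{x(v)\,e^{\eta V_v(s_1)}}$.

The third algorithm receives $M$ *critics* in place of rules. A critic is a given function $f_j(s,a)\in[0,1]$, and the action set is finite. For $J\subseteq[M]$, let $V_J(s)=\max_{j\in J}\max_a f_j(s,a)$, with $V_J(\bot)=0$ and $V_\emptyset=0$.

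**Algorithm 3: Hayek machine with shaded bids.** *Input:* $\lambda$, endowment $c$.

Give each critic wealth $c$ and set $L=[M]$. At every step:

1. Choose $(j,a)$ maximizing $f_j(s,a)$ over $j\in L$, and take action $a$. If $L$ is empty, act arbitrarily and make no update.
2. Add $R+\psi(V_L(s'))-\psi(f_j(s,a))$ to the wealth of $j$.
3. If this wealth is negative, remove $j$ from $L$.

A critic that has won $N$ times is removed exactly when its average profit plus $c/N$ is negative. The bonus of EQO thus becomes an endowment.

## 4 Theoretical Guarantees

### 4.1 Benchmark

We replace assumptions on the environment with a condition on the comparator.

**Definition 1 (Soundness).** A valuation $v\in[0,1]^M$ is *sound* on a run if, at every step $t$,
$$v_j\le\mathbb E_t\big[R+V_v(s')\big]\quad\text{for all }j\text{ with }(s_t,a_t)\in C_j .$$
A set $J$ of critics is sound if $f_j(s_t,a_t)\le\mathbb E_t[R+V_J(s')]$ for all $t$ and all $j\in J$.

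The condition is one-sided, and a useless rule can be given value zero. Three examples show its scope.

- **Tables.** With one rule per triple $(h,s,a)$, the valuation $Q^*$ is sound. If an adversary picks each transition law from an unknown set attached to that triple, the robust optimal action-value function is sound.
- **Overlapping rules.** In any MDP with $Q^*\le1$, let $v_j=\inf_{C_j}Q^*$. If $V_v=V^*$, then $v$ is sound by the Bellman equation. This needs one good rule at each state and nothing from the other rules.
- **Unknown abstractions.** Suppose each $Q_h^*(\cdot,a)$ is an unknown decision tree of depth $d$ on $n$ observed bits. Take one rule for each step, action and conjunction of at most $d$ literals. The previous example then applies with $M\le AH(2n+1)^d$.

### 4.2 Regret Bounds

Fix $\delta\in(0,1]$, and let
$$\ell_1=\log(eMHK/\delta),\qquad \ell_2=M\log(HK+1)+\log(2/\delta),\qquad \ell_3=3+\log K.$$

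**Theorem 1 (Bucket brigade).** Let $\lambda=\min\{1/3,(MH\ell_1/K)^{1/3}\}$ and $\beta=\lambda^2/(4H\ell_1)$. Run Algorithm 1 either (i) with $\sigma=\lambda/H$ on arbitrary rules, or (ii) with $\sigma=0$ on layered rules. In every environment, with probability at least $1-\delta$, all sound valuations $v$ satisfy
$$\mathrm{Regret}(K;V_v)\le 9\,(MH\ell_1)^{1/3}K^{2/3}.$$

**Theorem 2 (Exchange).** Run Algorithm 2 with $\alpha_0=\min\{1,17\sqrt{M\ell_2/(K\ell_3)}\}$. In every environment, with probability at least $1-\delta$, all sound valuations $v$ satisfy
$$\mathrm{Regret}(K;V_v)\le36\sqrt{MK\ell_2\ell_3}=\tilde O(M\sqrt K).$$

**Theorem 3 (Lower bound).** Let $B\in\{1,H\}$ and $M\ge36B$. There are $M$ rules, layered if $B=H$, with the following property. For every algorithm, there are an MDP, a fixed sequence of initial states, and a vector $v\in[0,1]^M$ such that $Q^*(s,a)=\max\{v_j:(s,a)\in C_j\}$ throughout the MDP and
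$$\mathbb E\,\mathrm{Regret}(K;V^*)\ge\frac1{1200}\min\Big\{K,\ (MH)^{1/3}K^{2/3},\ M\sqrt{K/B}\Big\}.$$

Regret never exceeds $K$. Taking $\delta=1/K$ and $B=1$ therefore gives our main result.

**Corollary 1 (Minimax regret).** For $M\ge36$, the minimax expected regret with $M$ rules is
$$\tilde\Theta\big(\min\{K,\ (MH)^{1/3}K^{2/3},\ M\sqrt K\}\big).$$
The rate is the same for arbitrary environments with sound comparators as for MDPs whose $Q^*$ the rules represent exactly.

**Discussion of Theorems 1–3.** Reaching a small average regret $\varepsilon$ takes $\tilde\Theta(\min\{MH/\varepsilon^3,\ M^2/\varepsilon^2\})$ episodes. The bucket brigade is optimal when $M\ge H/\varepsilon$, or equivalently when $K\le M^4/H^2$. Its subsidy-free form is optimal for layered rules when $K\le M^4/H^5$.

For a table, Theorem 1(ii) gives greedy Q-learning with optimistic initial values a regret of $\tilde O((SAH^2)^{1/3}K^{2/3})$. In an ordinary tabular MDP, EQO has a better dependence on $K$. Theorem 3 shows that the tabular rate cannot survive overlap, even though each state–action pair in our construction lies in only two rules.

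### 4.3 Accurate Rules and Supplied Bids

The $K^{2/3}$ phase comes from learning bids for inaccurate rules. It disappears if the rules are accurate or the bids are supplied.

**Theorem 4 (Accurate rules).** Consider an MDP with $Q^*\le1$. Suppose the rules are layered, they cover all state–action pairs, and $Q^*$ varies by at most $\varepsilon$ on each rule. Let $\ell=\log(eMHK^2)$, $\lambda=\min\{1/3,\ell\sqrt{MH/K}\}$ and $c=8H\ell/\lambda$. Run Algorithm 1 with step size $(H+1)/(H+n)$ and subsidy $c/n$ at the $n$-th win of each rule. Then
$$\mathbb E\,\mathrm{Regret}(K;V^*)\le32\,\ell\sqrt{HMK}+3\varepsilon HK.$$

With $M_0$ cells per step and values in $[0,H]$, the leading term is $\tilde O(\sqrt{H^4M_0K})$. Dong et al. (2019) obtain $\tilde O(\sqrt{H^5M_0K})$. The algorithm uses neither variance estimates nor the value of $\varepsilon$.

**Theorem 5 (Hayek machine).** Fix an integer $m\ge0$. Let $\ell=\log(3M/\delta)$, $\lambda=\min\{1/3,\sqrt{(m+1)\ell/K}\}$ and $c=4\ell/\lambda$. In every environment, with probability at least $1-\delta$, Algorithm 3 satisfies
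$$\mathrm{Regret}(K;V_J)\le12\sqrt{(m+1)K\ell}$$
for all sound $J$ with $|J|\ge M-m$. Conversely, for $M=m+1\ge12$, every algorithm has expected regret at least $\min\{K,\sqrt{MK}\}/105$ against some sound critic in some MDP.

The comparator may use a different critic at every step. Neither the horizon nor the number of observations appears in the bound.

### 4.4 Sketch of Regret Analysis

#### 4.4.1 High-probability Event

All upper bounds use one pointwise inequality. It takes the place of the Freedman and variance-decomposition steps in Lee and Oh (2025).

**Lemma 1 (Shading).** Let $R,\zeta,y,q\in[0,1]$ and $\theta\in[0,\lambda/4]$. Put $D=R+\zeta+\psi(y)-\psi(q)$. Then $1+\theta D>0$ and
$$e^{-\theta D}\le\frac1{1+\theta D}\le1-\theta\,\psi'(q)\,(R+\zeta+y-q).$$

If the unshaded trade is fair or favorable, the right-hand side has conditional mean at most one. Shading thus covers the variance of the trade, and it costs only $3\lambda$ over a whole episode.

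#### 4.4.2 Quasi-optimism

A bid is a weighted average of past receipts, with weights at most $\beta$. By Lemma 1, noise lowers it by at most $4\beta\ell_1/\lambda=\lambda/H$ relative to the shaded values. This quantity is $c/N$ with $N=1/\beta$. The subsidy cancels it. For layered rules we can instead let it accumulate over the $H$ layers.

**Lemma 2 (Quasi-optimism).** Under Theorem 1, with probability at least $1-\delta$, every episode starts with $V_b(s_1^k)\ge V_v(s_1^k)-4\lambda$ for all sound $v$.

#### 4.4.3 Bounding the Cumulative Regret

Overestimation requires no concentration argument, because the rules can lose only the money they started with.

**Lemma 3 (Conservation).** On every run of Algorithm 1 with constant $\beta\in(0,1]$ and $\sigma\ge0$,
$$\sum_{k=1}^K\big(V_b(s_1^k)-G^k\big)\le\sigma HK+M/\beta,$$
where $b$ is evaluated at the start of each episode.

The exchange improves on this by testing differences between values. A sound backer of the winning rule makes a favorable trade even when all bids are too low, because its excess is largest at that rule. The auction gives every rule enough backers to absorb its losses. Randomizing $\alpha$ makes the initial bid quasi-optimistic on average.

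## 5 Conclusion

Quasi-optimism allows a count-based bonus to be reduced to a constant and, for layered rules, removed. The resulting classical algorithm needs no Markov assumption. Together with the exchange, it attains the minimax regret of learning with overlapping rules.

Several questions remain open.

- The exchange takes time exponential in $M$.
- Our lower bound uses a prescribed sequence of initial states. A fixed MDP with a fixed initial distribution may be easier.
- For layered rules, our bounds do not match when $M^4/H^5\ll K\ll M^4$.
- Theorem 4 is still a factor $\sqrt H$ above the tabular lower bound.

# Appendix

In each upper bound, if $\lambda$ is capped at $1/3$ or $\alpha_0$ is capped at $1$ by the theorem's choice of parameters, the claimed bound is at least $K$ and holds trivially. We exclude these cases below.

## A High-probability Events

**Proof of Lemma 1.** Let $p=\psi'(q)=1-3\lambda+2\lambda q$, so that $0\le p\le1-\lambda$. Let $\Delta=R+\zeta+y-q$. Since $\psi$ is quadratic,
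$$D=p\Delta+(1-p)(R+\zeta)+\lambda(y-q)^2\ \ge\ p\Delta+\lambda\big(R^2+\zeta^2+(y-q)^2\big).$$
Also $|D|\le R+\zeta+|y-q|$. By Cauchy–Schwarz, $D\ge p\Delta+\lambda D^2/3$.

Since $D\ge-1$ and $\theta\le1/12$, we have $1+\theta D\ge11/12$. Hence $\theta/(1+\theta D)\le\lambda/3$, and
$$\frac1{1+\theta D}=1-\theta D+\frac{\theta^2D^2}{1+\theta D}\le1-\theta\Big(D-\frac{\lambda D^2}3\Big)\le1-\theta p\Delta.$$
The first inequality of the lemma follows from $1+x\le e^x$. ∎

Suppose each rule uses a deterministic step size $\beta_n$ at its $n$-th win. After $n$ wins, its bid is a convex combination of the initial value $1$ and its $n$ receipts $R+\sigma+V_b(s')$. The $i$-th receipt has weight
$$\omega_{n,i}=\beta_i\prod_{i<i'\le n}(1-\beta_{i'}).$$
Both schedules we use satisfy $\omega_{n,i}\le\beta_n$. This is immediate for a constant step size. For $\beta_n=(H+1)/(H+n)$, it follows from $\omega_{n,i}/\omega_{n,i+1}=i/(H+i)$.

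**Lemma 4.** At each step $t$, let $Y_t(\cdot)$ be a $[0,1]$-valued function determined before $(R_t,s'_t)$ is drawn. Put
$$q_t=\min\{1,\mathbb E_t[R+Y_t(s')]\},\qquad D_t=R_t+\psi(Y_t(s_t'))-\psi(q_t).$$
Let $t(j,i)$ be the time of the $i$-th win of rule $j$. With probability at least $1-\delta$, for all $j$ and all $n$ up to the number of wins of $j$,
$$\sum_{i\le n}\omega_{n,i}D_{t(j,i)}\ge-4\beta_n\ell_1/\lambda.$$

*Proof.* Fix $j$ and $n$. Set $\theta_t=\lambda\omega_{n,i}/(4\beta_n)$ if $t=t(j,i)$ for some $i\le n$, and $\theta_t=0$ otherwise. These coefficients are predictable and lie in $[0,\lambda/4]$.

Lemma 1 with $\zeta=0$ gives $\mathbb E_te^{-\theta_tD_t}\le1$. Thus $\exp(-\sum_t\theta_tD_t)$ has mean at most one, and it exceeds $e^{\ell_1}$ with probability at most $e^{-\ell_1}$. A union bound over $j\le M$ and $n\le HK$ completes the proof. ∎

The event of Lemma 4 does not involve a comparator. This is why $v$ may be chosen in hindsight.

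## B Proofs of Theorems 1 and 4

### B.1 Proof of Lemma 2

Let $\rho=\lambda/H=4\beta\ell_1/\lambda$. Set $z_h=0$ in case (i) and $z_h=(H-h)\rho$ in case (ii). In both cases,
$$z_{h+1}+\rho=z_h+\sigma\qquad(h<H).\tag{1}$$
All steps at which a given rule $j$ can match have the same value of $z_h$. Call this value $z(j)$.

At a time $t$ with step index $h$, let $Y_t(s')$ be the largest $y\in[0,1]$ with $\psi(y)\le V_b(s')+\sigma+z_h$. It exists because bids are nonnegative. Work on the event of Lemma 4, and let $v$ be sound. We prove by induction over time that
$$b_j\ge\psi(v_j)-z(j)-\rho\quad\text{for all }j.\tag{2}$$

The claim holds initially. Suppose it holds up to time $t$, when rule $j$ wins. By (1) and (2), every nonterminal successor $s'$ satisfies $V_b(s')+\sigma+z_h\ge\psi(V_v(s'))$. Hence $Y_t(s')\ge V_v(s')$, and this also holds at $\bot$.

Soundness now gives $q_t\ge v_j$. The receipt of the winner therefore satisfies
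$$R_t+\sigma+V_b(s_t')\ \ge\ R_t+\psi(Y_t(s_t'))-z(j)\ \ge\ \psi(v_j)-z(j)+D_t.$$
The same bound held at all earlier wins of $j$, and the initial bid is at least $\psi(v_j)-z(j)$. Averaging and applying Lemma 4 gives (2) after the update.

Finally, $z_1+\rho\le\lambda$ and $\psi(x)\ge x-3\lambda$, which proves the lemma. ∎

### B.2 Proof of Lemma 3

Let $p_h$ be the winning bid at step $h$ of an episode, with value $0$ after the episode ends. Let $d_h=R+\sigma+V_b(s')-p_h$.

The update cannot lower $V_b(s')$. If the winner does not match $s'$, this value is unchanged. If it does match, then $V_b(s')\ge p_h$, so $d_h\ge0$ and its bid does not fall. Hence $d_h\le R+\sigma+p_{h+1}-p_h$. Summing over episode $k$ gives
$$\sum_hd_h\le G^k+\sigma H-V_b(s_1^k).$$

Each step changes $\sum_jb_j$ by $\beta d_h$. This sum starts at $M$ and stays nonnegative. The total of all the $d_h$ is therefore at least $-M/\beta$. ∎

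### B.3 Proof of Theorem 1

By Lemmas 2 and 3, the regret is at most $5\lambda K+4MH\ell_1/\lambda^2$. This equals $9(MH\ell_1)^{1/3}K^{2/3}$. ∎

### B.4 Proof of Theorem 4

**A comparator.** Discard empty rules. For a rule $j$ at step $h$, put
$$v_j=\max\big\{0,\ \inf\nolimits_{C_j}Q^*-(H-h)\varepsilon\big\}.$$
Then $Q^*\le v_j+(H-h+1)\varepsilon$ on $C_j$. Since the rules cover all pairs, $V^*\le V_v+(H-h+1)\varepsilon$ at step $h$. Applying this at step $h+1$ in the Bellman equation shows that $v$ is sound. Let $\rho=3\lambda+H\varepsilon$.

**Quasi-optimism.** Apply Lemma 4 with $\delta=1/K$, so that $\ell_1=\ell$. Take $Y_t(s')$ to be the largest $y\in[0,1]$ with $\psi(y)\le V_b(s')$.

Since $\beta_1=1$, the weights $\omega_{n,i}$ sum to one. The subsidies thus contribute at least $c/n\ge4\beta_n\ell/\lambda$ to a bid after $n$ wins. The induction of Appendix B.1 then gives $b_j\ge\psi(v_j)$ at all times. Work on this event.

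**Losses of one rule.** Let $e_n\ge0$ be the value of $b_j-\psi(v_j)$ before the $n$-th win of $j$, and let $N$ be its number of wins. We have $1/\beta_n-1/\beta_{n-1}=1/(H+1)$. Summation by parts bounds its total of bids minus receipts:
$$\sum_{n\le N}\frac{e_n-e_{n+1}}{\beta_n}\le1+\frac1{H+1}\sum_{n\le N}e_n.\tag{3}$$
Since $N\le K$, its subsidies total at most $c(1+\log K)\le c\ell$.

**Recursion over layers.** Let $M_h$ count the rules at step $h$. Let $p_h^k$ be the winning bid and $G_h^k$ the reward collected from step $h$ onward in episode $k$. Summing over the episodes that reach step $h$, define
$$S_h=\sum_k(p_h^k-G_h^k),\qquad W_h=\sum_k\big(G_h^k-Q^*(s_h^k,a_h^k)\big).$$
The terms $e_n$ over all wins at step $h$ sum to at most $S_h+W_h+\rho K$. Adding (3) over the layer gives
$$S_h-S_{h+1}\le M_h(1+c\ell)+\frac{S_h+W_h+\rho K}{H+1}.$$
Equivalently,
$$S_h\le(1+1/H)\big(S_{h+1}+M_h(1+c\ell)\big)+(W_h+\rho K)/H.$$

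Put $W=H^{-1}\sum_h(1+1/H)^{h-1}W_h$. Unroll the recursion from $S_{H+1}=0$ and use $V^*(s_1^k)\le p_1^k+\rho$. This yields
$$\mathrm{Regret}(K;V^*)\le e\big(M(1+c\ell)+\rho K\big)+W.$$

No policy earns more than $Q^*$ in expectation, so $\mathbb EW\le0$. Also $W\ge-2K$ always. On the failure event, the regret is therefore at most $K\le3K+W$. That event has probability at most $1/K$, so
$$\mathbb E\,\mathrm{Regret}(K;V^*)\le e\big(M+11\ell\sqrt{HMK}+\varepsilon HK\big)+3.$$
Since $\ell\sqrt{MH/K}\le1/3$, we have $M\le\sqrt{MK}/3$ and $3\le\sqrt K$. The stated bound follows. ∎

## C Proof of Theorem 2

### C.1 The Auction

**Lemma 5.** Step 2 of Algorithm 2 terminates with $b\in\Gamma$, with $\mu(\Gamma_j)\ge\kappa$ for all $j$, and with $\mu\{v:u(v)>0\}\le\alpha/2$.

*Proof.* Consider any moment of the auction. For each rule $j$ whose bid has been lowered, let $A_j$ be its set of backers just before its latest lowering. Then $\mu(A_j)<\kappa$.

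Take $v$ with $u(v)>0$, and let $I=\{i:v_i-b_i=u(v)\}$. Each bid in $I$ is below $1$ and so has been lowered. Choose $j\in I$ whose latest lowering came first.

Just before that lowering, every coordinate satisfied $v_i-b_i\le u(v)-\gamma$, where $u(v)$ denotes the current excess. For $i\in I$, this holds because its bid was at least $\gamma$ higher than now. For $i\notin I$, it holds because all numbers lie on the grid and bids only fall. Equality held at $j$, and $u(v)-\gamma\ge0$. Thus $v\in A_j$.

It follows that $\mu\{u>0\}\le M\kappa=\alpha/2$ throughout the auction. If $b_j=0$, every $v$ with $u(v)=0$ backs $j$, so $\mu(\Gamma_j)\ge1/2\ge\kappa$. A zero bid is therefore never lowered, and the auction terminates. ∎

At every trading step,
$$\eta/\nu\le4\eta/\kappa=\lambda/4.$$
Hence Lemma 1 applies with $\theta=\eta/\nu$ and $\zeta=\gamma$. In particular, all wealths stay positive. Let $x_k(v)$ be the final multiplier in episode $k$.

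### C.2 Sound Valuations Keep Their Wealth

Call a trading step with winner $j$ *favorable* if $b_j\le\mathbb E_t[R+\gamma+V_b(s')]$. Fix $\bar v\in\Gamma$. Multiply the factors $(1+\eta D/\nu)^{-1}$ over the favorable steps at which $\bar v$ backs the winner. By Lemma 1, this product is a nonnegative supermartingale starting at one.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all these products end at most at $2|\Gamma|/\delta=e^{\ell_2}$. Work on this event.

Let $v$ be sound, and round it down to $\bar v\in\Gamma$. We have $V_v\le V_{\bar v}+\gamma$ and $V_{\bar v}\le V_b+u(\bar v)$ everywhere. Whenever $\bar v$ backs the winner $j$,
$$b_j=\bar v_j-u(\bar v)\le\mathbb E_t[R+V_v(s')]-u(\bar v)\le\mathbb E_t[R+\gamma+V_b(s')].$$
Thus all trades of $\bar v$ are favorable, and $\prod_kx_k(\bar v)\ge e^{-\ell_2}$.

Let $Z_k$ be the factor by which total wealth changes in episode $k$. Total wealth starts at $|\Gamma|\le e^{\ell_2}$ and is always at least $w(\bar v)$. Therefore
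$$\sum_k2\log Z_k\ge\eta\sum_kV_{\bar v}(s_1^k)-3\ell_2.\tag{4}$$

### C.3 Total Wealth

Fix an episode. Write $g(v)=e^{\eta V_v(s_1)/2}$ and $\bar V=\mathbb E_{v\sim\mu}V_v(s_1)$. Then
$$2Z_k=2\,\mathbb E_\mu[\sqrt{x_k}\,g]=\mathbb E_\mu x_k+\mathbb E_\mu g^2-\mathbb E_\mu(g-\sqrt{x_k})^2.\tag{5}$$
We bound the three terms in turn.

Each trade changes $\mathbb E_\mu x$ by exactly $\eta D$. The trading steps form a prefix of the episode, and bids are fixed. Telescoping gives
$$\mathbb E_\mu x_k\le1+\eta\big(G^k+H\gamma-\psi(V_b(s_1))+\mathbf 1\{\text{halt}\}\big).$$

Since $\eta\le1$, we have $\mathbb E_\mu g^2\le1+\eta\bar V+\eta^2$.

Suppose trading halts at winner $j$. Restricted to $\Gamma_j$, the $L^2(\mu)$ norm of $g$ is at least $\sqrt\kappa$, and that of $\sqrt{x_k}$ is below $\sqrt\kappa/2$. By the triangle inequality, $\mathbb E_\mu(g-\sqrt{x_k})^2\ge\kappa/4\ge\eta$. The last term of (5) therefore cancels the indicator.

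Using $\log Z\le Z-1$ and $3\lambda=\alpha_0/\alpha$, we obtain
$$2\log Z_k\le\eta\,(G^k+H\gamma+\eta+X_k),\qquad X_k:=\bar V-V_b(s_1)+\alpha_0/\alpha.\tag{6}$$

### C.4 Quasi-optimism on Average

Condition on the past and on $s_1$. Let $F(y)=\mu\{v:V_v(s_1)>y\}$. If $\alpha<F(y)$, Lemma 5 gives a $v$ with $u(v)=0$ and $V_v(s_1)>y$. Hence $V_b(s_1)>y$.

The event $\alpha<F(y)$ has probability at least $F(y)-\alpha_0$. Integrating over $y\in[0,1]$ gives $\mathbb EV_b(s_1)\ge\bar V-\alpha_0$. Also $\mathbb E[\alpha_0/\alpha]=\alpha_0(1+\log(1/\alpha_0))$.

Since $\alpha_0\ge1/K$, the conditional mean of $X_k$ is at most $\alpha_0(2+\log K)$. Conditionally, $X_k$ lies in an interval of length two. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_kX_k\le\alpha_0K(2+\log K)+\sqrt{2K\ell_2}.$$

Combine this with (4) and (6), and use $\eta\le\alpha_0$ and $(H+1)\gamma K\le2$. We get
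$$\mathrm{Regret}(K;V_v)\le\frac{288M\ell_2}{\alpha_0}+\alpha_0K\ell_3+\sqrt{2K\ell_2}+2\le36\sqrt{MK\ell_2\ell_3}.\qquad∎$$

## D Proof of the Upper Bound in Theorem 5

Call a step with winner $j$ *favorable* if $f_j(s,a)\le\mathbb E_t[R+V_L(s')]$. For $I\subseteq[M]$, let $X_t(I)$ be the total profit of the critics in $I$ on favorable steps up to time $t$.

By Lemma 1, $\exp(-\lambda X_t(I)/4)$ is a supermartingale. Ville's maximal inequality shows that, for $r>0$, the process $X_t(I)$ ever reaches $-rc$ with probability at most $e^{-r\ell}$. We apply this with $r=1$ to each singleton, and with $r=i+1$ to each set of size $M-i$. The total failure probability is at most
$$Me^{-\ell}+\sum_{i\ge0}M^ie^{-(i+1)\ell}\le\delta.$$

Work on the complementary event, and let $J$ be sound with $|J|\ge M-m$. While $J\subseteq L$, we have $V_L\ge V_J$, so every win by a member of $J$ is favorable. Its wealth $c+X_t(\{j\})$ then stays positive. By induction, $J\subseteq L$ at all times.

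The members of $J$ jointly lose at most $(m+1)c$. Each other critic loses at most $c+1$.

On the other hand, the profits in episode $k$ telescope to at most $G^k-\psi(V_L(s_1^k))$, plus one for each removal during that episode. There are at most $m$ removals in total. Since $\psi(V_L)\ge V_J-3\lambda$,
$$\mathrm{Regret}(K;V_J)\le3\lambda K+2(m+1)(c+1)\le12\sqrt{(m+1)K\ell}.\qquad∎$$

## E Lower Bounds

### E.1 The MDPs

Partition the step indices into $B\in\{1,H\}$ equal blocks. There are $n\ge12$ actions and $r$ *rounds* of $T$ episodes each. Choose $U\in(0,1/4]$ with
$$rU\le H/4,\qquad432\,U^2T\le nB.\tag{7}$$
Let $\Delta=U/H$ and $y_\tau=3/4-(\tau-1)\Delta$ for $\tau\in[r]$. Then $y_\tau\in[1/2,3/4]$.

For each round and block, draw a *good* action uniformly and independently. A state records the round $\tau$, the step $h$, and the good actions of all earlier rounds. The MDP contains only the states consistent with the drawn actions. Episodes of round $\tau$ start at step $1$ of that round.

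After any action in round $\tau$, the following happens.

- With probability $1/H$, the episode ends with a Bernoulli reward. Its mean is $y_\tau$ if the action is good for the current block, and $y_\tau-U$ otherwise.
- With the remaining probability, the episode moves to step $h+1$ with reward zero. At $h=H$, it instead ends with a Bernoulli reward of mean $y_\tau$.

By backward induction, $V^*=y_\tau$. Moreover, $Q^*=y_\tau$ for the good action and $Q^*=y_\tau-\Delta$ for the others.

**Lemma 6.** Averaged over the good actions, every algorithm has expected regret at least $UT/5$ in each round.

*Proof.* Fix a round and a block. Condition on the earlier rounds and on the good actions of the other blocks. The good action of this block is still uniform.

Let $P_a$ be the law of the round when action $a$ is good for this block. Let $P_0$ be the law when all actions in the block have the lower mean. Let $N_a$ count the plays of $a$ in the block, and put $N=TH/B$. Then $\sum_aN_a\le N$.

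We have $\mathrm{KL}(\mathrm{Ber}(y_\tau-U)\,\|\,\mathrm{Ber}(y_\tau))\le U^2/(y_\tau(1-y_\tau))\le6U^2$. Convexity and the chain rule give
$$\mathrm{KL}(P_0\|P_a)\le(6U^2/H)\,\mathbb E_0N_a.$$
By Pinsker's inequality, Jensen's inequality and (7),
$$\frac1n\sum_a\mathbb E_aN_a\le\frac Nn+N\sqrt{\frac{3U^2T}{nB}}\le\frac N6.$$

Whatever the actions, each step is reached with probability at least $1/e$. The expected number of bad plays in the block is therefore at least $N(1/e-1/6)\ge N/5$. Expected regret is $\Delta$ times the expected number of bad plays. Summing over the blocks gives $B\Delta N/5=UT/5$. ∎

### E.2 The Rules

Each block has the following $n+2r$ rules, which match only states in that block.

- For each round $\tau$, a *floor rule* contains all pairs of round $\tau$.
- For each action $a$, an *original rule* contains $(s,a)$ whenever $a$ was not good in any earlier round.
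- For each round $\tau$, a *replacement rule* contains $(s,a)$ whenever $\tau$ is the latest earlier round in which $a$ was good.

These conditions can be read from the state. The rules are thus the same for all the MDPs, and they are layered when $B=H$. Every pair lies in one floor rule and exactly one other rule.

Give the floor rule of round $\tau$ the value $y_\tau-\Delta$. Each other rule contains the good action in at most one round $\tau'$, after which it is replaced. Give it the value $y_{\tau'}$, or $0$ if there is no such round.

In round $\tau$, the good action lies in a rule of value $y_\tau$. For any other action, the non-floor rule has value $0$ or $y_{\tau'}$ with $\tau'>\tau$. This is at most $y_\tau-\Delta$. Hence
$$Q^*(s,a)=\max\{v_j:(s,a)\in C_j\}.$$
In particular, $v$ is sound and $V_v=V^*$.

### E.3 Proof of Theorem 3

Take
$$n=\Big\lfloor\frac M{3B}\Big\rfloor,\qquad U=\frac1{120}\min\Big\{1,\Big(\frac{MH}K\Big)^{1/3},\frac M{\sqrt{BK}}\Big\},\qquad r=\Big\lceil\frac{1728\,U^2K}M\Big\rceil,\qquad T=\Big\lfloor\frac Kr\Big\rfloor.$$
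Then $n\ge12$, $nB\ge M/4$ and $r\le K$. Also $432U^2T\le M/4\le nB$.

If $r=1$, then $r\le n$ and $rU\le H/4$ are immediate. Otherwise $r\le3456U^2K/M$. The third term in the minimum then gives $r\le M/(4B)\le n$, and the second gives $rU\le H/4$. Thus (7) holds.

The construction uses $B(n+2r)\le M$ rules, and we pad it with empty rules. Leftover episodes continue the last round and have nonnegative expected regret. By Lemma 6, the averaged regret is at least $UrT/5\ge UK/10$. Some fixed choice of the good actions attains this bound. ∎

### E.4 Proof of the Lower Bound in Theorem 5

Take $B=r=1$, $n=M$, $T=K$ and $U=\min\{1/4,\sqrt{M/(432K)}\}$. Condition (7) holds. Define the critics by $f_j(s,a)=y_1\mathbf 1\{a=j\}$. The critic of the good action is sound by itself, and its value function is $V^*$. Lemma 6 gives expected regret at least $UK/5\ge\min\{K,\sqrt{MK}\}/105$. ∎
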